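\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp thresholds for unbounded spikes]{Sharp thresholds for outliers of unitarily invariant sums with increasingly many unbounded spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when subordination locates the outliers of $A_N+U_NB_NU_N^*$ up to an error $o(1)$. Each summand has $o(N)$ spikes, and the limiting distributions are centered, compactly supported and not point masses. The error tends to zero in probability for all spikes dominated by given decreasing lists $(a_i)$ and $(b_j)$ if and only if
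\[w_N=N^{-1/2}\max_{i,j}\,(\sqrt i+\sqrt j)\min(a_i,b_j)\]
tends to zero. When $\min(a_1,b_1)=o(\sqrt N)$, the worst error is asymptotically $w_N$. If instead each summand has $n$ independent spikes, with a bounded density on a half-line that is asymptotic to $ct^{-1-\alpha}$ for some $\alpha>1/2$, the threshold is $n\asymp N^{(2\alpha+1)/4}$. At and above it, the rescaled error has a Fr\'echet limit. We also give logarithmically growing spikes for which the conclusion of Thompson's outlier theorem fails. This answers his question on non-convergent spikes in the negative.
\end{abstract}
\maketitle

\section{Introduction}

Free probability describes the sum of two large Hermitian matrices whose eigenvectors are in random relative position. Let $X_N=A_N+U_NB_NU_N^*$, where $U_N$ is a Haar unitary matrix, and suppose that the empirical eigenvalue distributions of $A_N$ and $B_N$ tend to compactly supported measures $\mu$ and $\nu$. Then that of $X_N$ tends to $\mu\boxplus\nu$ \cite{V}. Collins and Male \cite{CM} proved that if the summands have no eigenvalues away from their limiting supports, then the sum has none away from $K=\supp(\mu\boxplus\nu)$.

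Exceptional eigenvalues $\theta_i$ of $A_N$ and $\tau_j$ of $B_N$, called \emph{spikes}, can produce \emph{outliers} of $X_N$. For finitely many fixed spikes, Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} located the outliers at the solutions $\rho\notin K$ of $\omega_1(\rho)=\theta_i$ or $\omega_2(\rho)=\tau_j$. Here $\omega_1,\omega_2$ are the subordination functions, which relate the Cauchy transforms by
\[G_{\mu\boxplus\nu}=G_\mu\circ\omega_1=G_\nu\circ\omega_2 .\]
Thompson \cite{T} extended this rule to $o(N)$ spikes taken from fixed sequences that approach the supports. He asked whether it survives when the spikes accumulate elsewhere, and when they do not converge at all.

The closest other result is due to Huang \cite{H}, who located the outliers of a bounded perturbation of rank $o(N)$. Afanasiev, Berlyand and Kiyashko \cite{ABK} study deformed Wigner matrices whose deformation has both a bulk and a growing number of spikes. Shmalo \cite{S} locates outliers in compact windows for rectangular models, allowing other spikes to diverge under a condition involving the error in a local law. Matrices with purely discrete limiting spectrum are treated by Collins, Hasebe and Sakuma \cite{CHS}, and their fluctuations at fixed rank, including the effect of multiple eigenvalues, in \cite{CFHLS}. Kieburg and Monteleone \cite{KM} give evidence that a sum of heavy-tailed invariant matrices has the tail statistics of the direct sum. We know of no earlier sharp condition for the subordination rule when both summands have increasingly many unbounded spikes.

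We find such conditions for the additive model. With $o(N)$ spikes, the rule is always correct on bounded sets, and it always has vanishing relative error. Its absolute error, which is the subject of \cite{BBCF,T}, need not vanish, because large spikes of $A_N$ interact with large spikes of $B_N$. Our two main results measure this effect.
\begin{enumerate}[\indent {$-$}]
\item Given upper bounds on the sizes of the spikes, the rule holds in probability for all spikes obeying these bounds exactly when the weak-$L^2$ quantity $w_N$ of the abstract tends to zero (Theorem \ref{worst}). Both of Thompson's questions have a positive answer if one of the two spike sequences is bounded. Without that assumption, spikes of size $\log N$ give a counterexample (Example \ref{counter}).
\item For $n$ independent spikes in each summand, with power-law densities of tail index $\alpha>1/2$, the rule holds in probability exactly when $n=o(N^{(2\alpha+1)/4})$. We also find the limiting law of the error at and above this threshold (Theorem \ref{random}). Thus every $n=o(N)$ is allowed if and only if $\alpha\ge3/2$.
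\end{enumerate}

The second threshold comes from a birthday problem. Two spikes of size $t$ in different summands are coupled with strength about $t/\sqrt N$, so an isolated pair matters only if $t$ is at least of order $\sqrt N$. About $k=nN^{-\alpha/2}$ spikes have that order, and two of them come within a bounded distance of each other once $k^2\asymp\sqrt N$. The main task is to prove that all the other interactions together are negligible.

\section{Statement of Main Results}

We work with the following model throughout.
\begin{enumerate}[$1$.]
\item The probability measures $\mu,\nu$ on $\R$ are compactly supported. As in \cite{BBCF}, neither is a point mass. After a translation, both have mean zero.
\item The positive integers $p=\varphi(N)$ and $q=\psi(N)$ satisfy $p+q=o(N)$.
\item The matrices are
\[A_N=\diag(\theta_1,\dots,\theta_p)\oplus A_N',\qquad B_N=\diag(\tau_1,\dots,\tau_q)\oplus B_N'.\]
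The spikes $\theta_i,\tau_j$ are arbitrary real numbers and may depend on $N$.
\item The matrices $A_N',B_N'$ are deterministic, real and diagonal. Their empirical eigenvalue distributions tend to $\mu,\nu$, and the largest distances from their eigenvalues to $\supp(\mu),\supp(\nu)$ tend to zero.
\item The matrix $U=U_N$ is Haar distributed on $\mathrm U(N)$, and $X_N=A_N+UB_NU^*$.
\end{enumerate}
By invariance of the Haar measure, taking diagonal matrices loses no generality. We write $S_\eps=S+[-\eps,\eps]$ for $S\subset\R$, and list eigenvalues in decreasing order.

Fix $\theta_0\in\supp(\mu)$ and $\tau_0\in\supp(\nu)$. Let $X_N^\circ$ be the matrix obtained from $X_N$ by replacing every $\theta_i$ with $\theta_0$ and every $\tau_j$ with $\tau_0$. We use two known facts about it. The first is \cite[Corollary 2.2]{CM}. The second is from \cite[Section 5]{BBCF} and is restated in \cite[Section 3]{T}.

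\begin{theorem}\label{known}
Almost surely, for every $\eps>0$ we have $\sigma(X_N^\circ)\subset K_\eps$ for large $N$. Moreover, for $z\in\C\setminus\R$,
\begin{align*}
\E\big[(z-X_N^\circ)^{-1}\big]_{11}&\longrightarrow g_1(z):=\frac1{\omega_1(z)-\theta_0},\\
\E\big[U^*(z-X_N^\circ)^{-1}U\big]_{11}&\longrightarrow g_2(z):=\frac1{\omega_2(z)-\tau_0}.
\end{align*}
\end{theorem}

It follows that $g_1,g_2$ are the Cauchy transforms of probability measures $\sigma_1,\sigma_2$ carried by $K$. They are therefore strictly decreasing on each component of $\R\setminus K$, and $\omega_1,\omega_2$ are meromorphic off $K$. Since $\mu$ and $\nu$ are centered, the subordination identity gives
\begin{equation}\label{omega}
\omega_1(z)=z+O(1/z),\qquad \omega_2(z)=z+O(1/z)\qquad(z\to\infty).
\end{equation}

A point $\rho\in\R\setminus K$ is a \emph{predicted outlier} with multiplicity
\[\#\{1\le i\le p:\omega_1(\rho)=\theta_i\}+\#\{1\le j\le q:\omega_2(\rho)=\tau_j\},\]
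provided this number is positive. Let $\cP_N$ be the counting measure of the predicted outliers, and let $K_N'$ be their union with $K$. Let $\cN_N$ be the counting measure of the eigenvalues of $X_N$.

Put $\kappa=\max K$ and $\lambda_k^+=\max(\lambda_k(X_N),\kappa)$. Let $\rho_1^+\ge\dots\ge\rho_N^+$ consist of the predicted outliers to the right of $K$, with multiplicity, followed by copies of $\kappa$. Define $\lambda_k^-,\rho_k^-$ symmetrically on the left of $K$. We measure the error of the prediction in two ways:
\[\delta_N=\max_{k,\pm}|\lambda_k^\pm-\rho_k^\pm|,\qquad e_N=\max_{\lambda\in\sigma(X_N)}\dist(\lambda,K_N').\]

In \cite{T} the spikes are initial segments of fixed sequences whose distances to the respective supports tend to zero, and $K'$ is the union of $K$ with the predictions of all their terms. The conclusions are that, almost surely for large $N$,
\begin{enumerate}[\indent(T1)]
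\item $\sigma(X_N)\subset K'_\eps$, for any given $\eps>0$;
\item near a given isolated point of $K'$ outside $K$, the number of eigenvalues equals the predicted multiplicity.
\end{enumerate}
Clearly (T1) follows if $e_N\to0$ almost surely. We begin with what remains true for arbitrary spikes.

\begin{theorem}\label{always}
Almost surely, the following hold uniformly in the values of the spikes.
\begin{enumerate}[$1$.]
\item Let $\eps>0$. For large $N$, every closed interval $I\subset[-1/\eps,1/\eps]$ with $\dist(I,K)\ge4\eps$ satisfies
\[\cN_N(I)\le\cP_N(I_\eps),\qquad\cP_N(I)\le\cN_N(I_\eps).\]
\item $\max_{k,\pm}|\lambda_k^\pm-\rho_k^\pm|/(1+|\rho_k^\pm|)\to0$.
\item $e_N\le\delta_N+o(1)$.
\end{enumerate}
\end{theorem}

By part 1, (T2) holds at points of finite multiplicity for any two fixed sequences, as long as $p,q\to\infty$. The conclusion that can fail is (T1).

Let $a_1\ge\dots\ge a_p\ge0$ and $b_1\ge\dots\ge b_q\ge0$ be given, possibly depending on $N$. A deterministic choice of spikes for all $N$ is \emph{admissible} if $|\theta_i|\le a_i$ and $|\tau_j|\le b_j$ for all $i,j$. Set
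\[w_N=\max_{i\le p,\ j\le q}\frac{\sqrt i+\sqrt j}{\sqrt N}\,\min(a_i,b_j),\qquad L_N=\min(a_1,b_1).\]

\begin{theorem}\label{worst}
With this notation:
\begin{enumerate}[$1$.]
\item The following are equivalent:
\begin{enumerate}[\indent {$-$}]
\item $w_N\to0$;
\item $\delta_N\to0$ in probability for every admissible choice;
\item $e_N\to0$ in probability for every admissible choice.
\end{enumerate}
\item Suppose $L_N=o(\sqrt{N/\log N})$. Every admissible choice satisfies
\[\delta_N\le(1+o(1))w_N+o(1)\quad\text{almost surely},\]
and some admissible choice satisfies
\[e_N\ge(1-o(1))w_N-o(1)\quad\text{almost surely}.\]
If only $L_N=o(\sqrt N)$, the same holds with the $o(1)$ terms tending to zero in probability.
\end{enumerate}
\end{theorem}

If the spikes of one summand are bounded, then $L_N$ is bounded and $w_N\to0$. In that case (T1) holds whatever the spikes of the other summand are.

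The extremal choice in Theorem \ref{worst} puts equal spikes in the two summands. Independent spikes have a different threshold.

\begin{theorem}\label{random}
Suppose the following:
\begin{enumerate}[\indent {$-$}]
\item $p=q=n=o(N)$, and the spikes are independent of each other and of $U$;
\item the $\theta_i$ have density $f_1$ and the $\tau_j$ have density $f_2$, where $f_1,f_2$ are fixed, bounded, and zero on some half-line $(-\infty,t_0)$;
\item $f_l(t)\sim c_lt^{-1-\alpha}$ as $t\to\infty$ for $l=1,2$, where $c_1,c_2>0$ and $\alpha>1/2$.
\end{enumerate}
Set $s_N=\big(nN^{-(2\alpha+1)/4}\big)^{1/\alpha}$. Then:
\begin{enumerate}[$1$.]
\item If $s_N\to0$, then $\delta_N$ and $e_N$ tend to zero in probability.
\item If $\liminf s_N>0$, then for every $v>0$,
\[\lim_{N\to\infty}\Prob(\delta_N\le vs_N)=\lim_{N\to\infty}\Prob(e_N\le vs_N)=\exp\big(-c_1c_2\,\Gamma(\alpha-\tfrac12)\,v^{-2\alpha}\big).\]
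\end{enumerate}
Both statements also hold along subsequences. Hence each of $\delta_N,e_N$ tends to zero in probability if and only if $n=o(N^{(2\alpha+1)/4})$.
\end{theorem}

\section{Preliminary Results}

The letter $C$ denotes a constant that does not depend on $N$ and may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

Let $r=p+q$. Let $W$ be the $N\times r$ matrix formed by the first $p$ columns of $I_N$ and the first $q$ columns of $U$, and let $V$ be the upper left $p\times q$ corner of $U$. Then
\[W^*W=I_r+E,\qquad E=\begin{bmatrix}0&V\\V^*&0\end{bmatrix}.\]

We use concentration on the unitary group \cite[Theorem 5.17]{M}: if $f$ is $1$-Lipschitz for $\|\cdot\|_2$, then
\begin{equation}\label{conc}
\Prob\big(|f(U)-\E f(U)|>Cu/\sqrt N\big)\le e^{-u^2},\qquad u\ge1.
\end{equation}
The next lemma collects some standard estimates.

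\begin{lemma}\label{haar}
The following hold.
\begin{enumerate}[$1$.]
\item For deterministic real diagonal $\Lambda_1,\Lambda_2$, with probability at least $1-N^{-10}$,
\[N\|\Lambda_1V\Lambda_2\|^2\le C\big(\|\Lambda_1\|_2^2\|\Lambda_2\|^2+\|\Lambda_1\|^2\|\Lambda_2\|_2^2+\|\Lambda_1\|^2\|\Lambda_2\|^2\log N\big).\]
\item For every $\eps>0$ there is $C_\eps$ such that, for large $N$, any fixed $i\times j$ submatrix $V'$ of $V$ and any $u\ge1$ satisfy
\[\Prob\Big(\big|\sqrt N\|V'\|-\sqrt i-\sqrt j\big|>\eps(\sqrt i+\sqrt j)+C_\eps u\Big)\le e^{-u^2}.\]
\item For $t_1,\dots,t_N\ge0$, we have $\Prob\big(\sum_jt_j|U_{1j}|^2\ge\frac1{2N}\sum_jt_j\big)\ge\frac18$.
\end{enumerate}
\end{lemma}

\begin{proof}
An $N\times N$ standard complex Gaussian matrix can be written $G=U|G|$, where $U$ is Haar and independent of $|G|$. Also $\E|G|$ is a scalar matrix, at least $\sqrt N/C$. As in the comparison of Marcus and Pisier \cite{MP}, Jensen's inequality gives $\E\|\Lambda_1U\Lambda_2\|\le CN^{-1/2}\E\|\Lambda_1G\Lambda_2\|$, where $\Lambda_1,\Lambda_2$ are padded with zeros. Chevet's inequality \cite[Section 8.7]{Ve} bounds the last expectation by $C(\|\Lambda_1\|_2\|\Lambda_2\|+\|\Lambda_1\|\|\Lambda_2\|_2)$. Part 1 now follows from \eqref{conc}.

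For part 2, take $G$ of size $N\times j$. Its polar factor is distributed as $j$ columns of $U$, so its first $i$ rows can be written $G'=V'|G|$. Uniformly in $j\le q=o(N)$, the singular values of $G/\sqrt N$ tend to $1$ in probability. Also $\|G'\|/(\sqrt i+\sqrt j)\to1$ in probability as $i+j\to\infty$. (See \cite[Chapter 5]{BS} for comparable dimensions and \cite[Section 4.6]{Ve} otherwise.) Thus a median of $\sqrt N\|V'\|$ is within $\eps(\sqrt i+\sqrt j)+C_\eps$ of $\sqrt i+\sqrt j$, and we apply \eqref{conc}.

Part 3 is the Paley--Zygmund inequality, since $\E|U_{1j}|^2=1/N$ and $\E|U_{1j}|^4\le2/N^2$.
\end{proof}

In particular $\|E\|\to0$ almost surely. The identity $G'=V'|G|$ also shows that a submatrix of $\sqrt NU$ of fixed size converges in law to a standard complex Gaussian matrix.

\begin{lemma}\label{subspace}
Almost surely, for every continuous function $f$,
\[\Big\|W^*f(X_N^\circ)W-\Big(\int f\,d\sigma_1\Big)I_p\oplus\Big(\int f\,d\sigma_2\Big)I_q\Big\|\longrightarrow0 .\]
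The convergence is uniform over compact subsets of $C(J)$, where $J$ is a fixed compact interval containing the spectra of all the $X_N^\circ$.
\end{lemma}

\begin{proof}
Since $\|W\|^2\le2$, by density it is enough to treat $f(t)=(z-t)^{-1}$ for each $z$ in a countable dense subset of $\C\setminus\R$.

Replacing $U$ by $-U$ preserves $X_N^\circ$ and changes the sign of the off-diagonal blocks of $W^*f(X_N^\circ)W$. These blocks therefore have mean zero. Replacing $U$ by $(O\oplus I)U$ with $O\in\mathrm U(p)$ conjugates the first diagonal block by $O$, so its mean is scalar. By Theorem \ref{known} the scalar tends to $g_1(z)$. Exchanging the summands gives the corresponding statement for the second block.

For unit vectors $\xi,\xi'\in\C^r$, the function $U\mapsto\xi^*W^*f(X_N^\circ)W\xi'$ has a Lipschitz constant independent of $N$. By \eqref{conc}, it deviates from its mean by more than $\eps$ with probability at most $e^{-N\eps^2/C}$ for large $N$. A $1/4$-net of the unit sphere of $\C^r$ can be chosen with at most $9^{2r}=e^{o(N)}$ points. A union bound and the Borel--Cantelli lemma finish the proof.
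\end{proof}

Let $\iota_+(Z)$ and $\iota_-(Z)$ be the numbers of positive and negative eigenvalues of a Hermitian matrix $Z$. If $D$ is Hermitian and invertible and $x\in\R\setminus\sigma(Z)$, then
\begin{equation}\label{inertia}
\iota_+(Z+WDW^*-x)=\iota_+(Z-x)+\iota_+\big(W^*(x-Z)^{-1}W-D^{-1}\big)-\iota_-(D).
\end{equation}
To see this, take the two Schur complements of $\left[\begin{smallmatrix}Z-x&W\\W^*&-D^{-1}\end{smallmatrix}\right]$. When $D$ is diagonal and singular, we first delete its zero entries and the corresponding columns of $W$. Formula \eqref{inertia} is the counting form of the determinant equation of \cite{BGN,BBCF}. Combining it with monotonicity and a net estimate, as in the next lemma, is Huang's method \cite{H}.

\begin{lemma}\label{bounded}
Almost surely and uniformly in the spikes, part $1$ of Theorem \ref{always} holds, and for every $T>\kappa$,
\[\max_k\big|\min(\lambda_k^+,T)-\min(\rho_k^+,T)\big|\longrightarrow0 .\]
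\end{lemma}

\begin{proof}
We have $X_N=X_N^\circ+WD^\circ W^*$, where $D^\circ$ is diagonal with entries $\theta_i-\theta_0$ and $\tau_j-\tau_0$. Take $N$ so large that $\sigma(X_N^\circ)\subset K_{\eps/2}$. For $\dist(x,K)\ge\eps$ put $M(x)=g_1(x)I_p\oplus g_2(x)I_q$ and
\[\Phi(x)=\iota_+(X_N^\circ-x)+\iota_+\big(M(x)-(D^\circ)^{-1}\big)-\iota_-(D^\circ).\]
The first term is constant on each interval of the domain. The equation $g_1(x)=1/(\theta_i-\theta_0)$ is equivalent to $\omega_1(x)=\theta_i$, and a spike equal to $\theta_0$ predicts no outlier. The same holds for $g_2$. Hence $\Phi(x)-\Phi(x')=\cP_N((x,x'])$ whenever $[x,x']$ lies in the domain. Also $\Phi$ vanishes for large $x$, so $\Phi(x)=\cP_N((x,\infty))$ for $x\ge\kappa+\eps$.

Let $x$ range over a fixed compact set on which $\dist(x,K)\ge2\eps$. Lemma \ref{subspace} and the strict monotonicity of $g_1,g_2$ give, for large $N$,
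\[M(x+\eps)\le W^*(x-X_N^\circ)^{-1}W\le M(x-\eps).\]
These inequalities do not involve the spikes. By \eqref{inertia},
\[\Phi(x+\eps)\le\cN_N((x,\infty))\le\Phi(x-\eps).\]
Taking differences gives part 1 of Theorem \ref{always}. Using $x\in[\kappa+2\eps,T]$ bounds the maximum in the statement by $3\eps$.
\end{proof}

We now remove $\mu$ and $\nu$ from the problem. Set
\[D=\diag(\theta_1,\dots,\theta_p,\tau_1,\dots,\tau_q),\qquad H=(I+E)^{1/2}D(I+E)^{1/2}.\]
Let $d_1\ge\dots\ge d_r$ be the entries of $D$, and use these labels for the coordinates of $\C^r$ when convenient. Let $y_1\ge\dots\ge y_r$ be the eigenvalues of $H$. Its nonzero eigenvalues are those of $WDW^*$. When $\|E\|<1$, Ostrowski's theorem \cite[Theorem 4.5.9]{HJ} gives
\begin{equation}\label{ostrowski}
|y_k-d_k|\le\|E\|\,|d_k| .
\end{equation}
Define
\[\hat\delta_N=\max_k|y_k-d_k|,\qquad\hat e_N=\max_k\dist(y_k,\sigma(D)).\]

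\begin{prop}\label{reduce}
Almost surely and uniformly in the spikes,
\[\delta_N=\hat\delta_N+o(1),\qquad e_N\ge\hat e_N-o(1).\]
Moreover, for every sufficiently large fixed $T$, with $C$ independent of $T$,
\begin{equation}\label{large}
|\lambda_k^+-y_k|+|\rho_k^+-d_k|\le C/T+o(1)\qquad\text{whenever }d_k\ge T,
\end{equation}
while $\lambda_k^+-\rho_k^+=o(1)$ uniformly over all other $k\le N$.
\end{prop}

\begin{proof}
Let $Z=X_N-WDW^*=X_N^\circ-W(\theta_0I_p\oplus\tau_0I_q)W^*$. This matrix does not depend on the spikes, and $\|Z\|\le c_0$ for a constant $c_0$. By \eqref{omega}, the means of $\sigma_1,\sigma_2$ are $\theta_0,\tau_0$. Lemma \ref{subspace} with $f(t)=t$, together with $\|E\|\to0$, gives $\|W^*ZW\|\to0$.

The matrix $W(I+E)^{-1/2}$ is an isometry onto the range of $W$. The compression $Y$ of $X_N$ by this isometry therefore satisfies $\|Y-H\|\to0$. Let $h_k=\lambda_k(Y)$. The other three blocks of $X_N$ are blocks of $Z$, so
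\[X_N\le(Y+c_0^2/s)\oplus(c_0+s)I_{N-r}\qquad\text{for every }s>0 .\]
If $d_k\ge T\ge4c_0$, then $h_k\ge T/2$ for large $N$ by \eqref{ostrowski}. Take $s=h_k-c_0$. Together with Cauchy interlacing, this gives
\[h_k\le\lambda_k(X_N)\le h_k+4c_0^2/T .\]

The functions $\omega_1,\omega_2$ are increasing on $(\kappa,\infty)$, and by \eqref{omega} their inverses are $t+O(1/t)$ as $t\to\infty$. If $d_k\ge T$, then $\rho_k^+$ lies between the values of these two inverses at $d_k$. This proves \eqref{large}. For all other $k$ we have $\rho_k^+\le T+1$, and Lemma \ref{bounded} with $T+2$ gives $\lambda_k^+-\rho_k^+=o(1)$.

The same arguments apply on the left of $K$. Also $y_k-d_k=o(1)$ uniformly for $|d_k|<T$, by \eqref{ostrowski}. Letting $N\to\infty$ and then $T\to\infty$ gives $\delta_N=\hat\delta_N+o(1)$.

Finally, let $d_k\ge T$ and $\rho\in K_N'$. If $\rho\ge d_k/2$, then $\rho$ is within $C/T$ of a spike, so
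\[|\lambda_k(X_N)-\rho|\ge\dist(y_k,\sigma(D))-C/T-o(1).\]
If $\rho<d_k/2$, then $|\lambda_k(X_N)-\rho|\ge d_k/4\ge|y_k-d_k|$ for large $N$. The case $d_k\le-T$ is symmetric, and the remaining indices contribute $o(1)$ to $\hat e_N$. Hence $e_N\ge\hat e_N-o(1)$.
\end{proof}

Our last tool counts the eigenvalues of $H$ above a level $x$ using only the spikes near $x$. For $0<\ell\le x/2$, let
\[S=\{k:|d_k-x|\le\ell\},\]
and let $\Pi$ be the coordinate projection onto $S$. Let $\Lambda$ be the diagonal matrix with
\[\Lambda_k=\Big(\frac{|d_k|}{|x-d_k|}\Big)^{1/2}\quad(k\notin S),\qquad\Lambda_k=0\quad(k\in S).\]
Write $D_S,E_S$ for the principal submatrices on $S$, and put $H_S=D_S^{1/2}(I+E_S)D_S^{1/2}$.

\begin{lemma}\label{local}
If $\|\Lambda E\Lambda\|\le1/2$, there is a Hermitian matrix $R$ with $\|R\|\le3x\|\Lambda E\Pi\|^2$ such that
\[\#\{k:y_k>x\}=\#\{k:d_k>x+\ell\}+\iota_+(H_S+R-x).\]
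In particular, if $\|H_S-D_S\|+\|R\|\le s$, then
\begin{equation}\label{sandwich}
\#\{k:d_k>x+s\}\le\#\{k:y_k>x\}\le\#\{k:d_k>x-s\}.
\end{equation}
\end{lemma}

\begin{proof}
Delete the zero entries of $D$. By \eqref{inertia} with $Z=0$,
\[\#\{k:y_k>x\}=\iota_+(I+E-xD^{-1})-\iota_-(D).\]
On the complement of $S$, the principal block of $I+E-xD^{-1}$ equals $\Lambda^{-1}(\Sigma+\Lambda E\Lambda)\Lambda^{-1}$, where $\Sigma$ is the diagonal matrix of the signs of $1-x/d_k$. By hypothesis, $\Sigma+\Lambda E\Lambda$ has the same inertia as $\Sigma$, and its inverse has norm at most $2$. So this block has $\#\{k:d_k>x+\ell\}+\iota_-(D)$ positive eigenvalues. Its Schur complement is $I+E_S-xD_S^{-1}+R'$ with $\|R'\|\le2\|\Lambda E\Pi\|^2$. Multiply on both sides by $D_S^{1/2}$ and use $\|D_S\|\le3x/2$ to get the first assertion. The second follows from Weyl's inequality.
\end{proof}

\section{Proof of the Main Results for Deterministic Spikes}

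\begin{proof}[Proof of Theorem \ref{always}]
Part 1 is in Lemma \ref{bounded}. Part 2 follows from Proposition \ref{reduce} and \eqref{ostrowski}, on letting $T\to\infty$. For part 3, an eigenvalue outside the convex hull of $K$ is within $\delta_N$ of $K_N'$. One inside the convex hull is within $o(1)$ of $K_N'$, by part 1.
\end{proof}

The upper bounds in Theorem \ref{worst} come from the following estimate.

\begin{prop}\label{upper}
For $0<\eps\le1/10$ there is $C_\eps$ such that, for large $N$, all admissible spikes and all $u\ge1$,
\[\Prob\big(\hat\delta_N>(1+7\eps)w_N+C_\eps uL_N/\sqrt N\big)\le2e^{-u^2}+N^{-2}.\]
\end{prop}

\begin{proof}
Order the spikes of each summand by decreasing absolute value. Replacing $a_i,b_j$ by $|\theta_i|,|\tau_j|$ can only decrease $w=w_N$ and $L=L_N$, so we may assume equality. If $L=0$, then $\hat\delta_N=0$. We assume $L>0$ and apply Lemma \ref{local} with $\ell=\eps x$.

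\textit{Step} 1. We bound $H_S-D_S$ for all $x>0$ at once. For $m\ge0$ put $t_m=(1+\eps)^{-m}L$. Let $V_m$ be the corner of $V$ with rows $\{i:a_i\ge t_m\}$ and columns $\{j:b_j\ge t_m\}$. If its size is $i\times j$, then $t_m(\sqrt i+\sqrt j)\le w\sqrt N$. Apply Lemma \ref{haar}(2) to $V_m$ with $u+m$ in place of $u$. Since $(u+m)t_m\le C_\eps uL$, with probability at least $1-2e^{-u^2}$ we have
\[t_m\|V_m\|\le(1+\eps)w+C_\eps uL/\sqrt N\qquad\text{for all }m.\]

We have $H_S=D_S$ unless $S$ contains spikes of both summands. In that case $(1-\eps)x\le L$, and we can choose $m$ with $t_m\le(1-\eps)x\le(1+\eps)t_m$. The off-diagonal block of $E_S$ is a submatrix of $V_m$. Therefore
\begin{equation}\label{near}
\|H_S-D_S\|\le\frac{(1+\eps)^2}{1-\eps}\,t_m\|V_m\|\le(1+5\eps)w+C_\eps uL/\sqrt N .
\end{equation}

\textit{Step} 2. We bound the contribution of the other spikes. For every $k$,
\[\Lambda_k^2\le\frac{2\min(|d_k|,x)}{\eps x}.\]
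Hence $\|\Lambda E\Lambda\|\le2\|E\|/\eps\le1/2$ for all $x$, except on an event of probability at most $N^{-3}$, by Lemma \ref{haar}(2).

Now fix $x$, and split $\Pi=\Pi_A\oplus\Pi_B$ and $\Lambda=\Lambda_A\oplus\Lambda_B$ according to the summands. Then $\|\Lambda E\Pi\|$ is the larger of $\|\Pi_AV\Lambda_B\|$ and $\|\Lambda_AV\Pi_B\|$. If $\Pi_A$ has rank $i\ge1$, then $a_i\ge x/2$, and so
\[\min(b_j,x)\le2\min(a_i,b_j)\le\frac{2w\sqrt N}{\sqrt i+\sqrt j}.\]
By Lemma \ref{haar}(1), with probability at least $1-N^{-10}$,
\begin{align*}
x\|\Pi_AV\Lambda_B\|^2&\le\frac C{\eps N}\Big(\sum_{j\le q}\min(b_j,x)+(i+\log N)\min(b_1,x)\Big)\\
&\le\frac{Cw}{\eps}\cdot\frac{\sqrt q+\sqrt p+\log N}{\sqrt N}.
\end{align*}
The other block is symmetric. Since $p+q=o(N)$, for large $N$ we obtain $\|R\|\le\eps w$ with probability at least $1-2N^{-10}$.

\textit{Step} 3. Let $s=(1+6\eps)w+C_\eps uL/\sqrt N$, with the constant of \eqref{near}. Consider those of the points $d_k+s$ and $d_k-s-\eps w$ that are positive. They are deterministic and there are at most $2r$ of them. With probability at least $1-2e^{-u^2}-2N^{-3}$, inequality \eqref{sandwich} holds at all of them. For $d_k\ge0$ it gives
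\[d_k-s-\eps w\le y_k\le d_k+s,\]
where the lower bound follows from \eqref{ostrowski} if its left side is not positive. The argument for $-D$ uses the same event in Step 1 and treats the negative spikes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
By Proposition \ref{reduce}, it is enough to bound $\hat\delta_N$ from above and $\hat e_N$ from below.

Note that $2L_N/\sqrt N\le w_N$. If $w_N\to0$, Proposition \ref{upper} with a large fixed $u$ therefore gives $\delta_N\to0$ in probability. This in turn implies $e_N\to0$ in probability, by Theorem \ref{always}(3). The same choice of $u$ gives the upper bound of part 2 in probability when $L_N=o(\sqrt N)$. When $L_N=o(\sqrt{N/\log N})$, take $u=2\sqrt{\log N}$ and apply the Borel--Cantelli lemma.

For the lower bounds, let $(i,j)$ attain the maximum defining $w_N$, and put $t=\min(a_i,b_j)$. Choose
\[\theta_1=\dots=\theta_i=\tau_1=\dots=\tau_j=t,\]
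and set the other spikes equal to zero. This choice is admissible. If $V'$ is the $i\times j$ corner of $V$, the largest eigenvalue of $WDW^*$ is $t(1+\|V'\|)$. Hence
\[\hat e_N\ge t\|V'\| .\]
Since $t\le L_N$, Lemma \ref{haar}(2), with the same choices of $u$, gives both lower bounds of part 2.

Without any assumption on $L_N$, apply Lemma \ref{haar}(3) to a row or column of $V'$ of length $\max(i,j)$. With probability at least $1/8$,
\[\hat e_N\ge t\sqrt{\max(i,j)/(2N)}\ge w_N/3 .\]
So if $e_N\to0$ in probability for this choice, then $w_N\to0$.
\end{proof}

\section{The Case of Independent Spikes}

We first show that, when the spikes are sufficiently spread out, the whole error comes from isolated pairs. Fix $0<\gamma<1/10$ and put
\[x_0=N^{1/2-\gamma},\qquad\ell_*(t)=N^{3\gamma-1}t^2 .\]
Call $(\theta_i,\tau_j)$ a \emph{close pair} if $\theta_i\ge x_0/2$ and $|\theta_i-\tau_j|\le3\ell_*(\theta_i)$. For positive $\theta_i,\tau_j$, the matrix
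\[\begin{bmatrix}\theta_i&\sqrt{\theta_i\tau_j}\,U_{ij}\\\sqrt{\theta_i\tau_j}\,\overline{U_{ij}}&\tau_j\end{bmatrix}\]
has eigenvalues $\max(\theta_i,\tau_j)+\Xi_{ij}$ and $\min(\theta_i,\tau_j)-\Xi_{ij}$, where
\[\Xi_{ij}=\sqrt{\tfrac14(\theta_i-\tau_j)^2+\theta_i\tau_j|U_{ij}|^2}-\tfrac12|\theta_i-\tau_j| .\]
Let $\Xi_N$ be the maximum of $\Xi_{ij}$ over the close pairs, or zero if there are none.

\begin{prop}\label{pairs}
Fix a constant $C_0$ and a sequence $\beta_N\to0$. Suppose that deterministic spikes satisfy the following:
\begin{enumerate}[\indent(a)]
\item $-C_0\le d_k\le N^{1-4\gamma}$ for all $k$, and $\sum_k|d_k|\le\beta_NN$;
\item for $4\le x\le N$ and $1\le h\le x/2$,
\[\#\{k:|d_k-x|\le h\}\le\frac{\beta_NNh}{x^2\log x}+C_0\log N;\]
\item if $d_k\ge x_0/2$, then at most one other spike lies within $10\ell_*(d_k)$ of $d_k$.
\end{enumerate}
Then $\hat\delta_N-\Xi_N$ and $\hat e_N-\Xi_N$ tend to zero in probability, uniformly over such spikes.
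\end{prop}

\begin{proof}
We work on an event of probability $1-o(1)$ on which $\|E\|=o(1)$ and $|U_{ij}|^2\le C\log N/N$ for all $i\le p$ and $j\le q$. Lemma \ref{haar} provides such an event.

\textit{Step} 1. We define approximate eigenvalues. By (a), a close pair has $\tau_j=(1+O(N^{-\gamma}))\theta_i$. By (c), distinct close pairs are then disjoint, and every other spike is at distance at least $7\ell_*(\theta_i)$ from both members of the pair. Moreover,
\begin{equation}\label{xi}
\Xi_{ij}\le C\min\Big(\theta_i\sqrt{\frac{\log N}N},\ \frac{\theta_i^2\log N}{N|\theta_i-\tau_j|}\Big),
\end{equation}
and in particular $\Xi_{ij}=o(\ell_*(\theta_i))$.

Obtain $(\tilde d_k)$ from $(d_k)$ by moving the two members of each close pair away from each other, each by $\Xi_{ij}$. The new list is still decreasing, and
\[\max_k|\tilde d_k-d_k|=\max_k\dist(\tilde d_k,\sigma(D))=\Xi_N .\]
It is therefore enough to show that $\max_k|y_k-\tilde d_k|\to0$ in probability.

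\textit{Step} 2. Fix $0<\eps<1/2$. For $x$ in the grid $\eps\mathbb Z\cap[4,2N^{1-4\gamma}]$ we apply Lemma \ref{local} with
\[\ell=1\quad\text{if }x\le x_0,\qquad\ell=\ell_*(x)\quad\text{if }x>x_0 .\]
For large $N$ we have $1\le\ell\le x/2$ and $x^2/(N\ell)\le N^{-2\gamma}$. Also $\|\Lambda\|^2\le2x/\ell$.

By (a), the spikes with $|d_k-x|>x/2$ contribute at most $2\beta_NN/x$ to $\|\Lambda\|_2^2$. Divide the other spikes outside $S$ into the $O(\log x)$ shells $2^m\ell<|d_k-x|\le2^{m+1}\ell$. On the $m$th shell $\Lambda_k^2\le2x/(2^m\ell)$. Using (b) and summing over $m$, we get
\[\|\Lambda\|_2^2\le C\Big(\frac{\beta_NN}x+\frac{x\log N}\ell\Big).\]
Applying (b) also to $|S|$ gives
\[\frac xN\Big(\|\Lambda\|_2^2+\frac x\ell\,(|S|+\log N)\Big)\le C\zeta_N,\qquad\zeta_N:=\beta_N+N^{-2\gamma}\log N\to0 .\]
By Lemma \ref{haar}(1) and a union bound, with probability $1-o(1)$ every grid point satisfies
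\begin{equation}\label{three}
\|\Lambda E\Lambda\|^2\le C\zeta_N/\ell,\qquad x\|\Lambda E\Pi\|^2\le C\zeta_N,\qquad\|H_S-D_S\|^2\le C\zeta_N\ell .
\end{equation}

Let $d_k^x=d_k$ for $k\notin S$, and let $(d_k^x)_{k\in S}$ be the eigenvalues of $H_S$ in decreasing order. Lemma \ref{local} and the first two bounds in \eqref{three} give
\begin{equation}\label{localcount}
\#\{k:d_k^x>x+\eps/2\}\le\#\{k:y_k>x\}\le\#\{k:d_k^x>x-\eps/2\}.
\end{equation}

\textit{Step} 3. We claim that for large $N$, every grid point $x$ and every $k$, one of the following holds: either $|d_k^x-\tilde d_k|\le\eps/2$, or $d_k^x$ and $\tilde d_k$ lie on the same side of $x$, at distance more than $1$ from it.

Suppose $x\le x_0$. Then $d_k^x-d_k=o(1)$ by the last bound in \eqref{three}. If $d_k\le2x_0$, then \eqref{xi} gives $\tilde d_k-d_k=o(1)$, and the first alternative holds. If $d_k>2x_0$, the second holds.

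Suppose $x>x_0$, so that $N^\gamma\le\ell\le2N^{-\gamma}x$. By (c), $S$ has at most two elements. If it contains one spike of each summand, these form a close pair, and $d_k^x=\tilde d_k$ on $S$. Otherwise $H_S=D_S$. Thus $d_k^x\ne\tilde d_k$ is possible only if $d_k$ belongs to a close pair not contained in $S$, and then $d_k^x=d_k$. There are two cases for such a $k$.
\begin{enumerate}[\indent {$-$}]
\item If $|d_k-x|\le\ell/2$, the partner of $d_k$ is at distance at least $\ell/2$ from it. By \eqref{xi}, $|\tilde d_k-d_k|\le Cx^2\log N/(N\ell)=o(1)$, so the first alternative holds.
\item If $|d_k-x|>\ell/2$, then $|\tilde d_k-d_k|\le C(x+|d_k-x|)\sqrt{\log N/N}=o(|d_k-x|)$, so the second alternative holds.
\end{enumerate}
This proves the claim.

By the claim and \eqref{localcount}, at every grid point
\[\#\{k:\tilde d_k>x+\eps\}\le\#\{k:y_k>x\}\le\#\{k:\tilde d_k>x-\eps\}.\]
If $d_k\ge5$, we use the grid points in $[\tilde d_k-2\eps,\tilde d_k-\eps)$ and $[\tilde d_k+\eps,\tilde d_k+2\eps)$ to get $|y_k-\tilde d_k|\le2\eps$. If $d_k<5$, then $\tilde d_k=d_k$, and \eqref{ostrowski} gives $|y_k-d_k|\le(C_0+5)\|E\|=o(1)$.
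\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Let $s=1$ in case 1 and $s=s_N$ in case 2, so that $s$ is bounded away from zero. The quantities $\hat\delta_N,\hat e_N$ are homogeneous in the spikes. By Proposition \ref{reduce} and Theorem \ref{always}(3), it is enough to find their common limit in law after dividing all spikes by $s$. From now on $\theta_i,\tau_j,d_k$ denote the rescaled spikes.

Put $m=ns^{-\alpha}$ and $\chi_N=m^2N^{-\alpha-1/2}$. Then $\chi_N\to0$ in case 1 and $\chi_N=1$ in case 2. In both cases, for large $N$,
\[m\le N^{\alpha/2+1/4},\qquad m=o(N).\]
The expected number of spikes per unit length at $t>0$ is at most $Cmt^{-1-\alpha}$.

\textit{Step} 1. We show that, for small $\gamma$ and suitable $C_0,\beta_N$, conditions (a)--(c) hold with probability tending to one. Let
\[\beta_N'=\frac mN\sup_{1\le x\le N}x^{1-\alpha}\log(2x),\qquad\beta_N=(\beta_N'+n/N)^{1/2}.\]
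For $\alpha>1$ we have $\beta_N'\le Cm/N$. For $1/2<\alpha\le1$ we have $\beta_N'\le N^{1/4-\alpha/2}\log(2N)$. Thus $\beta_N\to0$.

The spikes are bounded below. The expected number above $N^{1-4\gamma}$ is at most $CN^{1/4-\alpha/2+4\alpha\gamma}$, which tends to zero for small $\gamma$. The expected sum of $|d_k|$ over the spikes below $N$ is at most
\[Cn+Cm\int_1^Nt^{-\alpha}\,dt\le C\beta_N^2N .\]
Markov's inequality gives (a).

By Chernoff's bound, with probability tending to one, every interval in $[1,2N]$ with integer endpoints contains at most $C(\eta+\log N)$ spikes, where $\eta$ is their expected number. The interval in (b) lies in such an interval with
\[\eta\le Cmhx^{-1-\alpha}\le\frac{C\beta_N'Nh}{x^2\log x}.\]
This gives (b).

Finally, the expected number of triples violating (c) with $d_k\le N^{1-4\gamma}$ is at most
\[C\int_{x_0/2}^N(mt^{-1-\alpha})^3\ell_*(t)^2\,dt\le C\big(N^{-1/4+(4+3\alpha)\gamma}+N^{3/4-3\alpha/2+6\gamma}\big)\log N .\]
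This tends to zero for small $\gamma$, because $\alpha>1/2$. Conditioning on the spikes and applying Proposition \ref{pairs}, we are left with finding the limit of $\Xi_N$.

\textit{Step} 2. Attach to each pair $(i,j)$ the point $(t,z)=(\theta_i/\sqrt N,\ \tau_j-\theta_i)$. For $v>0$,
\begin{equation}\label{exceed}
\Xi_{ij}>v\quad\Longleftrightarrow\quad\theta_i\tau_j|U_{ij}|^2>v^2+v|z| .
\end{equation}
We have $\Prob(|U_{ij}|^2>u)=(1-u)_+^{N-1}\le e^{-Nu/2}$. A close pair with $\theta_i\le N^{1-4\gamma}$ has $\theta_i/2\le\tau_j\le2\theta_i$. Hence, for a Borel set $\Omega\subset(0,\infty)\times\R$, the expected number of such pairs with $(t,z)\in\Omega$ and $\Xi_{ij}>v$ is at most
\begin{equation}\label{first}
C\chi_N\iint_\Omega t^{-2-2\alpha}\exp\Big(-\frac{v^2+v|z|}{4t^2}\Big)\,dt\,dz .
\end{equation}
Over the whole half-plane the integral equals $(8/v)\int_0^\infty t^{-2\alpha}e^{-v^2/(4t^2)}\,dt$, which is finite since $\alpha>1/2$. In case 1 it follows that $\Xi_N\to0$ in probability.

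\textit{Step} 3. Assume we are in case 2, and fix a compact rectangle $\Omega\subset(0,\infty)\times\R$. For large $N$, every pair whose point lies in $\Omega$ is close. By the tail assumption, the expected number of points in a Borel set $\Omega'\subset\Omega$ tends to
\[c_1c_2\iint_{\Omega'}t^{-2-2\alpha}\,dt\,dz .\]
The event that the point of $(i,j)$ lies in $\Omega'$ has probability $O(n^{-2})$. It is independent of the family of corresponding events for pairs that share no spike with $(i,j)$. Two distinct pairs sharing a spike both have their points in $\Omega'$ with probability at most
\[Cn^{-3}\sqrt N\,\big(mN^{-(1+\alpha)/2}\big)^3=Cn^{-3}N^{-1/4}.\]
The Chen--Stein bound \cite[Theorem 1]{AGG} now shows that the number of points in $\Omega'$ is within $O(n^{-1}+N^{-1/4})$, in total variation, of a Poisson variable with the same mean. Convergence of the means and of the void probabilities implies \cite[Chapter 4]{K} that the points in $\Omega$ converge to a Poisson process of intensity $c_1c_2t^{-2-2\alpha}\,dt\,dz$.

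The number of these points is tight, and $U$ is independent of the spikes. The corresponding variables $N|U_{ij}|^2$ therefore converge jointly to independent exponential variables of mean one. By \eqref{exceed}, the number of points in $\Omega$ with $\Xi_{ij}>v$ is asymptotically Poisson with mean
\[c_1c_2\iint_\Omega t^{-2-2\alpha}e^{-(v^2+v|z|)/t^2}\,dt\,dz .\]
The bound \eqref{first} allows us to let $\Omega$ increase to the half-plane. Thus
\[\lim_{N\to\infty}\Prob(\Xi_N\le v)=\exp\Big(-\frac{2c_1c_2}v\int_0^\infty t^{-2\alpha}e^{-v^2/t^2}\,dt\Big).\]
Substituting $u=v^2/t^2$ turns the exponent into $-c_1c_2\Gamma(\alpha-\frac12)v^{-2\alpha}$. The whole argument applies unchanged along subsequences.
\end{proof}

\section{Examples and Further Work}

The set $K'$ in (T1) can be much larger than $K_N'$, because it includes the predictions of spikes that have not yet entered the model. Our first example shows that (T1) can fail all the same.

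\begin{example}\label{counter}
Let $k_0$ be a positive integer to the right of both supports. Take the fixed sequences
\[\theta_i=\tau_i=k_0+\lceil\log_2i\rceil,\qquad i\ge1,\]
and let $\varphi(N)=\psi(N)=2^k$ for $64k^22^k\le N<64(k+1)^22^{k+1}$. The number of spikes is of order $N/\log^2N$, and their size is $O(\log N)$. We claim that almost surely
\[\liminf_{N\to\infty}\dist(\lambda_1(X_N),K')\ge\tfrac18 .\]

The largest spike $t=k_0+k$ has multiplicity $2^{k-1}$ in each summand. Let $V'$ be the corresponding square submatrix of $V$. Since all spikes are positive,
\[t(1+\|V'\|)\le y_1\le t(1+\|V\|).\]
By Lemma \ref{haar}(2), almost surely $\|V'\|\sim2\sqrt{2^{k-1}/N}$ and $\|V\|\sim2\sqrt{2^k/N}$. Together with \eqref{large}, this gives
\[\tfrac18-o(1)\le\lambda_1(X_N)-t\le\tfrac14+o(1).\]
By \eqref{omega}, every large $\rho\in K'$ is within $O(1/\rho)$ of an integer. The claim follows.
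\end{example}

\begin{example}
Let $p=q=n$. We compare three arrangements of spikes with tail index $\alpha$, and ask when $e_N\to0$ in probability for every $n=o(N)$.
\begin{enumerate}[\indent {$-$}]
\item For equal spikes $\theta_i=\tau_i=(n/i)^{1/\alpha}$, this happens if and only if $\alpha\ge2$.
\item For independent spikes as in Theorem \ref{random}, it happens if and only if $\alpha\ge3/2$.
\item For interlaced spikes $\theta_i=(n/i)^{1/\alpha}$ and $\tau_i=(n/(i+\frac12))^{1/\alpha}$, it happens if and only if $\alpha>1$.
\end{enumerate}

For equal spikes and $\alpha\ge2$ we have $w_N=2\sqrt{n/N}\to0$. For $\alpha<2$ we have $\hat e_N\ge n^{1/\alpha}|U_{11}|$, which does not tend to zero when $n\asymp N^{\alpha/2}$. The second statement is contained in Theorem \ref{random}.

For interlaced spikes, an interval $[x-h,x+h]$ with $h\le x/2$ contains at most $1+Cnhx^{-1-\alpha}$ of them. If $\alpha>1$, their sum is $O(n)$ and the largest is at most $N^{1/\alpha}$. So (a) and (b) hold for small $\gamma$. Taking $h=10\ell_*(x)$ with $x\ge x_0/2$ shows that (c) holds and that there are no close pairs, since $N^{3\gamma}x_0^{1-\alpha}\to0$ for small $\gamma$. Proposition \ref{pairs} gives $\hat\delta_N\to0$ in probability.

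No arrangement of positive spikes of these sizes does better. Suppose $\alpha\le1$ and $\theta_i,\tau_i\ge c(n/i)^{1/\alpha}$ for some $c>0$. If the largest spike is $\theta_i$, then
\[\hat e_N\ge(WDW^*)_{ii}-\theta_i=\sum_j\tau_j|U_{ij}|^2,\]
and the other case is symmetric. By Lemma \ref{haar}(3), this is at least $cn\log n/(2N)$ with probability at least $1/8$. Hence $e_N$ does not tend to zero when $n\asymp N/\log N$.
\end{example}

Two problems remain open here.
\begin{enumerate}
\item What is the limiting law of the error for independent spikes with $\alpha\le1/2$? The integral \eqref{first} then diverges, and we do not expect isolated pairs to determine the answer.
\item What replaces $w_N$ for the product $A_N^{1/2}U_NB_NU_N^*A_N^{1/2}$? Proposition \ref{reduce} uses that the spike subspace is coupled to its complement by a bounded matrix, and this fails for products with unbounded spikes.
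\end{enumerate}

\end{document}
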